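# Forward Regression Screening Under Arbitrary Collinearity: The Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

Wang (2009) proved that forward regression (FR) is screening consistent for Gaussian predictors with a bounded spectrum, under a restrictive growth condition. We determine the signal strength that FR needs, assuming neither normality nor a bounded spectrum. Let the predictor covariance have eigenvalues in $[\lambda,\Lambda]$, where $\lambda$ may vanish and $\Lambda$ may grow exponentially. FR finds all $d_0$ relevant predictors among $d$ within $\lceil 6d_0/\lambda\rceil$ steps if $n\lambda\ge Cd_0\log(ed_0)\log d$ and
$$n\lambda^2\beta_{\min}^2/\sigma^2\ \ge\ (2+\eta)\log d+Cd_0\log(e\Lambda/\lambda).$$
Gaussian examples show that the constant 2 is exact, that the power $\lambda^2$ cannot be improved, and that a term of order $d_0\log\Lambda$ is necessary. In these examples the entire solution path misses a relevant predictor. The results give the exact phase boundary for screening consistency, and they extend to the BIC of Chen and Chen (2008).

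KEY WORDS: BIC; Collinearity; Forward regression; Phase transition; Screening consistency; Selection bias.

## 1. INTRODUCTION

When predictors far outnumber observations, an analysis usually begins by discarding most of them. This step is safe only if every relevant predictor survives it (Fan and Lv 2008). Forward regression (FR) is a natural tool for the task, because it can find predictors that are useful only jointly with others. That ability matters most when the predictors are strongly correlated.

The basic guarantee for FR is due to Wang (2009). He assumed Gaussian data, a covariance matrix with eigenvalues bounded away from zero and infinity, and a coefficient vector of bounded norm. Suppose that the dimension satisfies $\log d=O(n^{\xi})$, that there are $d_0=O(n^{\xi_0})$ relevant predictors, and that the smallest nonzero coefficient $\beta_{\min}$ is at least of order $n^{-\xi_{\min}}$. His main theorem says that FR finds all relevant predictors within $O(n^{2\xi_0+4\xi_{\min}})$ steps if $\xi+6\xi_0+12\xi_{\min}<1$.

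Later work has followed two lines. The first uses only sparse eigenvalue conditions. Zhang (2011), for orthogonal matching pursuit (OMP), and Kozbur (2020), for FR, obtained estimation error of order $(d_0\log d/n)^{1/2}$ after $O(d_0)$ steps. This implies screening consistency when $n\beta_{\min}^2\gg d_0\log d$, that is, when $\xi+\xi_0+2\xi_{\min}<1$. Somani et al. (2018) gave nearly matching bounds on the number of OMP steps.

The second line restricts the regressions among the predictors, through irrepresentability (Zhang 2009; Joseph 2013) or bounded $L_1$ norms (Ing and Lai 2011; Ing 2020). Under irrepresentability, OMP detects signals of order $(\log d/n)^{1/2}$. For independent Gaussian predictors, a constant 2 of the same origin as ours appears in Fletcher and Rangan (2012).

How strong, then, must the signal be for a given amount of collinearity? We answer this question by upper and lower bounds that track both ends of the spectrum. The requirement has two parts.

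- The term $2\log d$ is the cost of outscoring pure noise predictors.
- The term $d_0\log\Lambda$ comes from selection bias. Among many similar irrelevant predictors, FR takes the one that best fits the error. These small biases can add up and cancel a relevant coefficient.

Both parts are inflated by $\lambda^{-2}$.

The main step in the upper bound shows that a choice made outside a short list of candidates absorbs more of the error than its description length permits. Hence the path has a description length that is essentially free of $\log d$. Several tools are borrowed: the recursion for the reciprocal residual (DeVore and Temlyakov 1996), union bounds weighted by description length (Barron, Birgé, and Massart 1999), and comparison with a run that withholds some columns (Tropp and Gilbert 2007). Irrelevant predictors that imitate a combination of relevant ones already appear in Example 4 of Wang (2009).

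Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendixes.

## 2. FORWARD REGRESSION METHOD

### 2.1 The Model and Notations

We observe
$$Y_i=\mathbf X_i^\top\beta+\varepsilon_i,\qquad 1\le i\le n.\tag{2.1}$$
The $\mathbf X_i$ are independent copies of $X=(X_1,\dots,X_d)^\top$, where $d\ge n\ge2$, $E(X_j)=0$, $\operatorname{var}(X_j)=1$, and $\operatorname{cov}(X)=\Sigma$. Write $\mathcal E=(\varepsilon_1,\dots,\varepsilon_n)^\top$. The true model is $T=\{j:\beta_j\ne0\}$, its size is $d_0\ge1$, and $\beta_{\min}=\min_{j\in T}|\beta_j|$. For $S\subset\{1,\dots,d\}$, let $\mathrm{RSS}(S)$ be the residual sum of squares of the least squares fit on the predictors in $S$.

### 2.2 The FR Algorithm

*Step 1* (Initialization). Start from $S^{(0)}=\emptyset$.

*Step 2* (Forward regression). Given $S^{(k-1)}$, form $S^{(k)}$ by adding an index $j\notin S^{(k-1)}$ that minimizes $\mathrm{RSS}(S^{(k-1)}\cup\{j\})$. Ties are broken arbitrarily.

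*Step 3* (Solution path). Continue until $k=n$.

As in Wang (2009), FR is called *screening consistent* if $P(T\subset S^{(n)})\to1$.

## 3. THEORETICAL PROPERTIES

### 3.1 The Technical Conditions

The conditions involve a tolerance $\eta\in(0,1)$ and a constant $C$ supplied by Theorem 1.

(C1) *Tails*. The sub-Gaussian norm of $a^\top X$ is at most $K(a^\top\Sigma a)^{1/2}$ for every $a\in\mathbb R^d$. The vector $\mathcal E$ is independent of the predictors, and for some $\sigma>0$, $E\exp(u^\top\mathcal E)\le\exp(\sigma^2\|u\|^2/2)$ for every $u\in\mathbb R^n$.

(C2) *Covariance matrix*. The eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$, where $0<\lambda\le1\le\Lambda$. Put $\kappa=\Lambda/\lambda$.

(C3) *Sample size*. $n\lambda\ge Cd_0\log(ed_0)\log d$.

(C4) *Signal strength*. $n\lambda^2\beta_{\min}^2/\sigma^2\ge(2+\eta)\log d+Cd_0\log(e\kappa)$.

Condition (C1) holds for Gaussian data with $\sigma^2=\operatorname{var}(\varepsilon_i)$. It also allows nonnormal predictors and dependent errors. Condition (C2) requires only that $\Sigma$ be nonsingular, since $\lambda$ and $\Lambda$ may depend on $n$ in any way. No bound on $\|\beta\|$ is imposed.

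### 3.2 The Screening Consistency

*Theorem 1.* For every $\eta\in(0,1)$ and $K$, there is a constant $C=C(\eta,K)$ such that, under model (2.1) and conditions (C1)–(C4),
$$P\big(T\subset S^{(\lceil 6d_0/\lambda\rceil)}\big)\ge1-4d^{-1/C}.$$

The constant does not depend on the spectrum. The largest eigenvalue has no effect on the number of steps, and it enters the signal requirement only through its logarithm.

### 3.3 The Sharpness of the Signal Condition

The next theorem shows that both terms of (C4) are needed, however long FR is run.

*Theorem 2.* Let $n\to\infty$ with $\log n=o(\log d)$. In each case below there are Gaussian models satisfying (C2) for which $P(T\subset S^{(n)})\to0$.

(a) Fix $\eta\in(0,1)$, and let $\lambda\le1$ and $\log d=o(n\lambda)$. The models have $d_0=2$, $\Lambda=2-\lambda$, and
$$n\lambda^2\beta_{\min}^2/\sigma^2=(2-\eta)\log d.$$

(b) Let $\lambda\le\lambda_0$ and $\Lambda_0\le\Lambda\le d$, and let $d_0\ge4$ be even. Suppose that $\log d\le d_0\log\Lambda$ and $(d_0/\lambda)^2\log(n\Lambda)=o(n)$. The models have
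$$n\lambda^2\beta_{\min}^2/\sigma^2\ge c\,d_0\log\Lambda .$$
Here $c,\lambda_0,\Lambda_0$ are positive absolute constants.

When $d_0\log(e\kappa)+\log n=o(\log d)$, Theorems 1 and 2(a) locate the worst-case threshold exactly to first order:
$$\beta_{\min}=\frac{\sigma}{\lambda}\sqrt{\frac{2\log d}{n}}.$$
When $d_0\log\Lambda$ dominates, Theorem 2(b) matches (C4) up to a constant factor provided $\Lambda\ge1/\lambda$.

For comparison, best subset selection with Gaussian data and $n\gtrsim d_0\log d$ needs only $n\lambda\beta_{\min}^2/\sigma^2\gtrsim\log d$ (Wainwright 2009; Gao and Aragam 2025). Greedy search therefore costs one factor of $\lambda$ and the term $d_0\log\Lambda$.

To express these results on the scale of Wang (2009), assume (C1) with fixed $K$, (C2), and
$$\log d=O(n^{\xi}),\quad d_0=O(n^{\xi_0}),\quad \frac{\sigma}{\beta_{\min}}=O(n^{\xi_{\min}}),\quad \frac1\lambda=O(n^{\xi_\lambda}),\quad \log\Lambda=O(n^{\xi_\Lambda}).\tag{3.1}$$
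Here $\xi,\xi_{\min}>0$, $\xi_\lambda\ge0$, $0\le\xi_\Lambda\le\xi$, and $0\le\xi_0\le2\xi_{\min}$. The last restriction loses nothing in Wang's setting, where $d_0\beta_{\min}^2\le\|\beta\|^2=O(1)$.

*Corollary 1.* Let
$$\Xi=\max\{\xi,\ \xi_0+\xi_\Lambda\}+2\xi_{\min}+2\xi_\lambda.$$
If $\Xi<1$, then $P(T\subset S^{(\lceil 6d_0/\lambda\rceil)})\to1$ for every sequence of models satisfying (3.1). If $\Xi>1$, then $P(T\subset S^{(n)})\to0$ for some Gaussian sequence satisfying (3.1).

Wang's setting is the case $\xi_\lambda=\xi_\Lambda=0$. As an illustration, take $\xi=\xi_0=2\xi_{\min}=x$. His theorem requires $x<1/13$, and the estimation bounds cited in Section 1 require $x<1/3$. The true boundary is $x=1/2$. It does not move when the largest eigenvalue grows like any power of $n$.

### 3.4 A BIC Criterion

Wang (2009) chose a model on the path with the criterion of Chen and Chen (2008),
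$$\mathrm{BIC}(S)=\log\{\mathrm{RSS}(S)/n\}+n^{-1}|S|(\log n+2\log d).$$
When $\log n=o(\log d)$, this criterion remains screening consistent down to the same threshold, including the constant 2.

*Theorem 3.* Assume the conditions of Theorem 1, with $\log d$ in (C4) replaced by $\log(d\sqrt n)$. With probability at least $1-5d^{-1/C}$, we have $\mathrm{BIC}(S^{(k+1)})<\mathrm{BIC}(S^{(k)})$ whenever $T\not\subset S^{(k)}$. Hence every local minimizer of BIC along the path contains $T$.

## 4. CONCLUDING REMARKS

We have found how the signal needed by FR depends on the dimension, the sparsity, and the two extreme eigenvalues. The lower bounds are worst-case statements, and a particular design may need less. Three questions remain open:

- The constant in front of $d_0\log\Lambda$ is not determined.
- When $\Lambda<1/\lambda$, the second terms of our two bounds may differ by a factor of order $\log(1/\lambda)$.
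- We do not know whether the factor $\log(ed_0)$ in (C3) is needed.

None of these affects Corollary 1.

## APPENDIX A: THREE LEMMAS AND THEIR PROOFS

We treat random variables as vectors with $\langle U,V\rangle=E(UV)$, and use the same symbols for the Euclidean inner product and norm. Let $\Pi_S$ be the projection onto $\operatorname{span}\{X_j:j\in S\}$. Write $U_S=U-\Pi_SU$ and $\mu=X^\top\beta$.

Let $GU\in\mathbb R^n$ be the vector of sample values of $U$ divided by $\sqrt n$, and put $x_j=GX_j$ and $y=GY$. Let $H_S$ be the projection onto $\operatorname{span}\{x_j:j\in S\}$, and let $Q_S=I-H_S$. FR adds the index with the largest *score* $|\langle x_j,Q_Sy\rangle|/\|Q_Sx_j\|$. The squared score is the resulting drop in $\mathrm{RSS}/n$.

For $\delta\le1/2$, call a space $\mathbb L$ of random variables *$\delta$-faithful* if
$$|\langle GU,GV\rangle-\langle U,V\rangle|\le\delta\|U\|\|V\|\quad\text{for all }U,V\in\mathbb L.\tag{A.1}$$
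If $U\in\mathbb L$ is orthogonal to a subspace $\mathbb L_0\subset\mathbb L$, then (A.1) gives
$$\|\text{projection of }GU\text{ onto }G\mathbb L_0\|\le2\delta\|U\|.\tag{A.2}$$

We use four published inequalities, in which $C_*$ is an absolute constant.

(F1) Let an $n\times k$ matrix $A$ have independent, centered, isotropic rows with sub-Gaussian norm at most $K$. With probability at least $1-2e^{-u^2}$, $\|A^\top A/n-I\|\le K^2\max(\epsilon,\epsilon^2)$, where $\epsilon=C_*(\sqrt k+u)/\sqrt n$ (Vershynin 2018, theorem 4.6.1).

(F2) If $\mathcal E$ satisfies (C1) and $H$ is a fixed projection of rank at most $k$, then $P\{\|H\mathcal E\|>\sigma(\sqrt k+\sqrt{2u})\}\le e^{-u}$ (Hsu, Kakade, and Zhang 2012).

(F3) Let $Z_a$ be a process on a metric space with diameter $\Delta$ and covering numbers $N(\epsilon)$. Suppose the sub-Gaussian norm of $Z_a-Z_b$ is at most the distance from $a$ to $b$. With probability at least $1-2e^{-u^2}$, $\sup|Z_a-Z_b|\le C_*\{\int_0^\Delta\sqrt{\log N(\epsilon)}\,d\epsilon+u\Delta\}$ (Vershynin 2018, theorem 8.1.6).

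(F4) Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{\nu^*}$. If $\|r\|\le1$, then $P(|\langle\zeta,r\rangle|>u)\le2e^{-\nu^*u^2/2}$ (Ball 1997, lemma 2.2). If $P_V$ is a projection of rank $\nu$ and $x>0$, then $P(\|P_V\zeta\|^2\le e^{-x}\nu/\nu^*)\le\exp\{-\nu(x-1+e^{-x})/2\}$ (Dasgupta and Gupta 2003, lemma 2.2).

The first lemma bounds the entropy of the population residuals without reference to $d$.

*Lemma 1.* Assume (C2), $m\ge d_0$, and $0<\epsilon\le1$. The set $\mathcal U=\{\mu_S/\|\mu_S\|:|S|\le m,\ T\not\subset S\}$ can be partitioned into at most $\{2e(8\kappa/\epsilon)^4\}^m$ classes of diameter at most $\epsilon$.

*Proof.* Fix $M=T\setminus S$, which can be done in at most $2^m$ ways. Let $U$ be $\sum_{j\in M}\beta_jX_j$ scaled to unit norm. Then $\mu_S/\|\mu_S\|=U_S/\|U_S\|$, and $\|U_S\|^2\ge1/\kappa$. Condition (C2) gives, for every $V$ and every index set $A$,
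$$\lambda\|\Pi_AV\|^2\le\sum_{j\in A}\langle X_j,V\rangle^2\le\Lambda\|\Pi_AV\|^2.\tag{A.3}$$
Put $\tau=\epsilon/(8\sqrt\kappa)$ and $I(A)=\{j:\langle X_j,U_A\rangle^2>\lambda\tau^2/m\}$. By (A.3), $|I(A)|\le m\kappa/\tau^2$.

Start from $A=\emptyset$. While $\|U_A-U_S\|>2\tau$, replace $A$ by $A'=A\cup\{S\cap I(A)\}$. Since $U_A-U_S=\Pi_SU_A$, in each such round $\sum_{j\in S}\langle X_j,U_A\rangle^2>4\lambda\tau^2$. The indices outside $I(A)$ contribute at most $\lambda\tau^2$ to this sum. By (A.3),
$$\|U_A\|^2-\|U_{A'}\|^2=\|\Pi_{A'}U_A\|^2>3\tau^2/\kappa .$$
So there are at most $\kappa/\tau^2$ rounds.

Record each added index by its round and its position in the current list $I(A)$. This record determines the final $A$. It is a subset of size at most $m$ of a fixed set of size at most $m\kappa^2/\tau^4$. Hence there are at most $(e\kappa^2/\tau^4)^m$ possible final sets.

If $S$ and $S'$ have the same $M$ and the same final set, then $\|U_S-U_{S'}\|\le4\tau$. Their normalized residuals thus differ by at most $8\tau\sqrt\kappa=\epsilon$. ∎

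*Lemma 2.* For $b_1,\dots,b_k>0$, let $A_i=\sum_{h\le i}b_h$, $B_i=\sum_{h\le i}b_h^2$, and $A_0=0$. Then $\sum_{i\le k}(A_i^2-A_{i-1}^2)/B_i\le4k$.

*Proof.* With the convention $A_0^2/B_0=0$, it suffices to sum the inequalities
$$\frac{A_i^2-A_{i-1}^2}{B_i}+\frac{A_i^2}{B_i}-\frac{A_{i-1}^2}{B_{i-1}}\le4 .$$
For $i=1$ the left side is 2. For $i>1$, multiplying by $B_i$ turns the inequality into $4A_{i-1}b_i\le4B_{i-1}+b_i^2A_{i-1}^2/B_{i-1}+2b_i^2$. This follows from the arithmetic–geometric mean inequality. ∎

For the last lemma, put $r(S)=Q_Sy/\|Q_Sy\|$. Let $V(S)$ be the orthogonal complement of $y$ and $\{x_j:j\in S\}$, and define
$$c_j(S)=|\langle x_j,r(S)\rangle|\big/\|P_{V(S)}x_j\|.$$
Since $\mathrm{RSS}(S\cup\{j\})=\mathrm{RSS}(S)/\{1+c_j(S)^2\}$, FR maximizes $c_j(S)$.

*Lemma 3.* For every $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Consider Gaussian models with an index set $\mathcal A$ such that $n^2|\mathcal A|\le d^\gamma$. Let the predictors outside $\mathcal A$ be independent $N(0,1)$ variables, independent of $Y$ and of the predictors in $\mathcal A$. Let $S^*\subset\mathcal A$ have nonrandom size $k^*\le n-2$ and be a function of $y$ and the columns in $\mathcal A$. Suppose that, with probability tending to one,
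$$S^{(k^*)}=S^*\quad\text{and}\quad\max_{j\in\mathcal A\setminus S^*}nc_j(S^*)^2\le(2-\eta)\log d .$$
Then $P(S^{(n-1)}\cap\mathcal A=S^*)\to1$.

*Proof.* Choose $\omega\in(0,1)$ with $(\sqrt{2-\eta}+\omega)^2e^\omega<2-\omega$, and put $\gamma=\omega^2/20$. Condition on $y$ and the columns in $\mathcal A$. Define an auxiliary path by continuing FR from $S^*$ with only the columns outside $\mathcal A$.

For a model $S$ on this path with $|S|\le n-2$, put $\nu=n-|S|-1$ and $h=(2-\omega)\log d/\nu$. It suffices to show that, with probability tending to one, every such $S$ satisfies
$$\max_{j\in\mathcal A\setminus S^*}c_j(S)^2<e^h-1\le\max_{j\notin\mathcal A\cup S}c_j(S)^2.\tag{A.4}$$

Consider the right inequality first. For a spherical Gaussian column independent of the current fit, $1/(1+c_j^2)$ has the $\mathrm{Beta}(\nu/2,1/2)$ law, whose density is at least $x^{\nu/2-1}/\pi$. Hence $P(c_j^2\ge e^h-1)\ge d^{\omega/2-1}/(2n)$.

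Split the columns outside $\mathcal A$ into $n$ batches, each of size at least $d/(4n)$. At every step some batch is still unused. The path so far then equals the path computed without that batch, and the latter path is independent of the batch. A union bound over batches and steps bounds the failure probability by $n^2\exp\{-d^{\omega/2}/(8n^2)\}\to0$.

For the left inequality, fix $j\in\mathcal A\setminus S^*$. The vector $Q_{S^*}x_j$ is proportional to $\pm c_j(S^*)r(S^*)+\zeta$ for a unit vector $\zeta\in V(S^*)$. Therefore
$$c_j(S)\le\{c_j(S^*)+|\langle\zeta,r(S)\rangle|\}\big/\|P_{V(S)}\zeta\| .$$
The law of $(r(S),V(S))$ is invariant under orthogonal maps of $V(S^*)$, a space of dimension $\nu^*=n-k^*-1$. So we may treat $\zeta$ as uniform and independent of this pair.

Apply (F4) with $u=\omega(\log d/\nu^*)^{1/2}$ and $x=\omega+h/2$, noting that $x-1+e^{-x}\ge\omega x/3$ for $x\ge\omega$. Outside an event of probability at most $2d^{-\omega^2/2}+d^{-\omega/12}$,
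$$c_j(S)^2\le(\sqrt{2-\eta}+\omega)^2\,\frac{\log d}{\nu}\,e^{\omega+h/2}<he^{h/2}\le e^h-1 .$$
A union bound over at most $n|\mathcal A|\le d^\gamma$ pairs of a step and an index proves (A.4). ∎

## APPENDIX B: PROOF OF THEOREM 1

Put
$$t=\eta/100,\qquad m=\lceil6d_0/\lambda\rceil,\qquad k_1=\lceil10m/t^2\rceil,\qquad z=\sqrt n\,\lambda\beta_{\min}/\sigma .$$
By (C4),
$$\sqrt{2\log d}\le(1-5t)z,\qquad d_0\log(e\kappa)\le z^2/C.\tag{B.1}$$
Also $\lambda m\le7d_0$, so that $\log(m\Lambda)\le2\log(ed_0)\log(e\kappa)$. The constants $C_0,C_1$ below depend only on $\eta$ and $K$, and $C$ is chosen last. Write $y=f+\bar\varepsilon$, where $f=G\mu$ and $\bar\varepsilon=\mathcal E/\sqrt n$.

*Step 1* (The design). Let $\delta=C_0(m\log d/n)^{1/2}$. By (F1) and a union bound, with probability at least $1-d^{-1}$ the span of any $k_1$ predictors is $\delta$-faithful. We condition on a design with this property. For large $C$, (C3) gives
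$$\delta\le t,\qquad\delta^2\log(m\Lambda)\le2t^2\log(e\kappa).\tag{B.2}$$

Call $S$ *incomplete* if $|S|\le m$ and $T\not\subset S$. For such $S$ define
$$R(S)=\|Q_Sf\|^2,\quad A(S)=\sum_{j\in T\setminus S}|\beta_j|,\quad B(S)=\sum_{j\in T\setminus S}\beta_j^2,\quad g(S)=\frac{R(S)}{A(S)} .$$
Faithfulness and (C2) give
$$R(S)\ge(1-t)\|\mu_S\|^2\ge(1-t)\lambda B(S).\tag{B.3}$$
Since $B(S)\ge\beta_{\min}A(S)$ and $B(S)\ge A(S)^2/d_0$, it follows that
$$g(S)\ge(1-t)\lambda\beta_{\min},\qquad g(S)^2\ge R(S)/m.\tag{B.4}$$

*Step 2* (A short list of candidates). For incomplete $S$, let
$$J(S)=\{j\notin S:|\langle x_j,Q_Sf\rangle|>t\,g(S)\|Q_Sx_j\|\}.$$
This list does not depend on the errors. We claim that $|J(S)|\le\Lambda k_1^3$.

Since $\sum_i\Sigma_{ij}^2\le\Lambda$, each $j$ has at most $\Lambda k_1^2$ indices $i$, itself included, with $|\Sigma_{ij}|>1/k_1$. If the claim failed, we could successively pick a set $I\subset J(S)$ of $k_1$ indices whose pairwise correlations are at most $1/k_1$ in absolute value. Their covariance matrix has norm at most 2. By faithfulness,
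$$\sum_{j\in I}\langle x_j,v\rangle^2\le3\|v\|^2\quad\text{for all }v\in\mathbb R^n .$$

In particular $\sum_{j\in I}\|H_Sx_j\|^2\le3m$, so at most $6m$ members of $I$ have $\|H_Sx_j\|^2\ge1/2$. Every other member has $\|Q_Sx_j\|^2\ge1/3$, and hence $\langle x_j,Q_Sf\rangle^2>t^2R(S)/(3m)$ by (B.4). There are at most $9m/t^2$ of these. Thus $k_1\le6m+9m/t^2$, a contradiction.

*Step 3* (Two bounds on the errors). Consider a sequence of distinct indices $j_1,\dots,j_k$ forming an incomplete set $S$. Call $j_l$ a *stray* if $j_l\notin J(\{j_1,\dots,j_{l-1}\})$. At most $(2\Lambda k_1^3)^md^b$ sequences of length $k$ have exactly $b$ strays. Apply (F2) to each of them with
$$u=b\log d+m\log(2\Lambda k_1^3)+2\log(m+1)+(t^6/2)\log d .$$
With probability at least $1-d^{-t^6/2}$, for all $k$ and $b$, every such sequence satisfies
$$\sqrt n\,\|H_S\bar\varepsilon\|/\sigma\le\sqrt{2b\log d}+D,\qquad D=C_1\sqrt{m\log(m\Lambda)}+t^3\sqrt{\log d}.\tag{B.5}$$

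Next consider the process $U\mapsto\sqrt n\langle GU,\bar\varepsilon\rangle/\sigma$ on $\mathcal U\cup\{0\}$. By (C1) and faithfulness, its increments have sub-Gaussian norm at most an absolute constant times $\|U-V\|$. Lemma 1 and (F3) show that, with probability at least $1-2d^{-1/C}$, every incomplete $S$ satisfies
$$\sqrt n\,|\langle G\mu_S,\bar\varepsilon\rangle|/\sigma\le D'\|\mu_S\|,\qquad D'=C_1\sqrt{m\log(e\kappa)}+t^3\sqrt{\log d}.\tag{B.6}$$
We assume (B.5) and (B.6) from now on. The total probability excluded so far is at most $4d^{-1/C}$.

*Step 4* (The path has few strays). Use the subscript $k$ for quantities evaluated at $S^{(k)}$. Let $q_k$ be the unit vector along $Q_kx_j$, where $j$ is the index added at step $k+1$. The $q_k$ are orthonormal. We prove by induction on $k$ that, if $S^{(k)}$ is incomplete, then
$$\sqrt n\,\|H_k\bar\varepsilon\|/\sigma\le2D/t\qquad\text{and}\qquad|\langle q_k,y\rangle|\ge(1-2t)g_k.\tag{B.7}$$

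Suppose (B.7) holds for all $l<k$, and let $b$ be the number of strays in the first $k$ steps. If step $l+1$ adds a stray, then $|\langle q_l,f\rangle|\le tg_l$. Hence
$$|\langle q_l,\bar\varepsilon\rangle|\ge(1-3t)g_l\ge(1-4t)\lambda\beta_{\min}.$$
Since $\|H_k\bar\varepsilon\|^2=\sum_{l<k}\langle q_l,\bar\varepsilon\rangle^2$, (B.5) and (B.1) yield
$$(1-4t)z\sqrt b\le\sqrt n\,\|H_k\bar\varepsilon\|/\sigma\le(1-5t)z\sqrt b+D .$$
Thus $z\sqrt b\le D/t$, and the first part of (B.7) follows.

For the second part, write $S=S^{(k)}$ and $\rho=\|\mu_S\|$, so that $\rho\ge\sqrt\lambda\beta_{\min}=\sigma z/\sqrt{n\lambda}$. Because $Q_kf=Q_kG\mu_S$, (A.2) and (B.6) give
$$|\langle Q_kf,\bar\varepsilon\rangle|\le|\langle G\mu_S,\bar\varepsilon\rangle|+\|H_kG\mu_S\|\|H_k\bar\varepsilon\|\le\frac{\sigma\rho}{\sqrt n}\Big(D'+\frac{4\delta D}{t}\Big).$$
By (B.2), $4\delta D/t\le6D'$. By (B.1), $7\sqrt\lambda D'\le tz/2$ for large $C$. Therefore $|\langle Q_kf,\bar\varepsilon\rangle|\le t\rho^2/2\le tR_k$, and
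$$\sum_{j\in T\setminus S}\beta_j\langle x_j,Q_ky\rangle=\langle f,Q_ky\rangle\ge(1-t)R_k .$$
So some $j\in T\setminus S$ has $|\langle x_j,Q_ky\rangle|\ge(1-t)g_k$. As $\|Q_kx_j\|^2\le1+t$, its score is at least $(1-2t)g_k$. The winning score $|\langle q_k,y\rangle|$ is no smaller. This completes the induction.

*Step 5* (Counting the steps). Suppose that $S^{(m)}$ is incomplete. Call $l<m$ *noisy* if $|\langle q_l,\bar\varepsilon\rangle|>g_l/100$. A noisy $l$ has $\sqrt n|\langle q_l,\bar\varepsilon\rangle|/\sigma>z/200$. By (B.7), the number of noisy $l$ is at most $\{400D/(tz)\}^2$. By (B.1), $D^2/z^2\le4C_1^2m/C+2t^6$. Hence this number is at most $m/20$ for large $C$.

Every other $l$ has $|\langle q_l,f\rangle|\ge0.97g_l$. Then $R_l-R_{l+1}\ge0.94g_l^2$, and so
$$A(S^{(l)})^2\,(1/R_{l+1}-1/R_l)\ge0.94 .$$

Order $T$ so that each $T\setminus S^{(l)}$ is an initial segment, of length $i(l)$ say. Define $A_i$ and $B_i$ as in Lemma 2 from the absolute coefficients in this order. Let $\mathcal Q$ be the set of $l<m$ that are not noisy and for which step $l+1$ adds an irrelevant predictor. Then
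$$0.94|\mathcal Q|\le\sum_{i=1}^{d_0}(A_i^2-A_{i-1}^2)\sum_{l\in\mathcal Q:\ i(l)\ge i}\Big(\frac1{R_{l+1}}-\frac1{R_l}\Big).$$

As $R_l$ is nonincreasing, a nonempty inner sum is at most $1/R_{l+1}$ for its largest $l$. For that $l$ we have $i(l+1)=i(l)\ge i$, so $R_{l+1}\ge0.99\lambda B_i$ by (B.3). Lemma 2 now gives $|\mathcal Q|\le4.3d_0/\lambda$. Consequently
$$m\le m/20+d_0+4.3d_0/\lambda,$$
which contradicts $m\ge6d_0/\lambda$. Hence $T\subset S^{(m)}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Take $\sigma=1$. In both parts we show that, with probability tending to one, $S^{(n-1)}$ misses two relevant predictors. The last step can add only one of them.

### C.1 Part (a)

Let $\operatorname{cov}(X_1,X_2)=\lambda-1$, and let all other pairs of predictors be independent. Set $T=\{1,2\}$ and $\beta_1=\beta_2=\lambda^{-1}\{(2-\eta)\log d/n\}^{1/2}$. For $j=1,2$ we have $\operatorname{cov}(X_j,Y)=\lambda\beta_1$, while $\operatorname{var}(Y)=1+2\lambda\beta_1^2\to1$.

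The two sample correlations with $Y$ differ from their population values by $O_P(n^{-1/2})$. Hence $nc_j(\emptyset)^2=\{2-\eta+o_P(1)\}\log d$. Apply Lemma 3 with $\eta/2$, $\mathcal A=\{1,2\}$, and $S^*=\emptyset$. ∎

### C.2 Part (b)

*Step 1* (The model). For a small absolute constant $\epsilon$ fixed in Step 4, put
$$s=d_0/2-1,\quad q=\lfloor\lambda_0/\lambda\rfloor,\quad p=sq,\quad\theta=\frac1{10\sqrt q},\quad N=\max\{2,\lfloor\Lambda^\epsilon\rfloor\},\quad L=\log(nN).$$
Let $\delta=C_2\{p\log(n\Lambda)/n\}^{1/2}$ for a large absolute constant $C_2$. By assumption $p\delta^2\to0$. With $\Gamma=(\delta^2q/s)^{1/4}$, we therefore have
$$s\Gamma^2\to0,\qquad\delta=o(\theta\Gamma),\qquad\delta^2=o\big(\sqrt{\log d/n}\big).\tag{C.1}$$

Let $\varepsilon$, $w$, $u_0,\dots,u_s$, $v_1,\dots,v_s$, $W_g$, and $Z_{gl}$, for $g\le p$ and $l\le N$, be independent $N(0,1)$ variables. Split $\{1,\dots,p\}$ into blocks $I_1,\dots,I_s$ of size $q$. With $v_0=0$, put
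$$t_0=w+p^{-1/2}\sum_gW_g,\qquad t_b=v_b-\tfrac34v_{b-1}\quad(1\le b\le s).$$
The set $\mathcal A$ consists of the predictors
$$U_b^\pm=u_b\pm\theta t_b\quad(0\le b\le s),\qquad D_{gl}=W_g+Z_{gl}/4+2\theta t_b\quad(g\in I_b,\ l\le N).$$
We call the $D_{gl}$ *decoys*, and $\{D_{gl}:l\le N\}$ *cluster $g$*. All other predictors are independent $N(0,1)$ noise. The response is
$$Y=\Gamma\sum_{b=1}^sv_b+\alpha t_0+\varepsilon .$$

To define $\alpha$, let $\bar m\asymp\sqrt{\log N}$ be the expected maximum of $N$ independent standard normals, and set
$$\chi_b=\{1+(s-b)\Gamma^2\}^{-1/2},\qquad B_0=q\bar m\sum_{b=1}^s\chi_b,\qquad\alpha=\frac{2B_0}{9\sqrt{np}} .$$
Then $\alpha\asymp(p\log N/n)^{1/2}=O(\delta)$. All predictor variances lie in $[1,2]$. Standardizing them leaves FR unchanged, and alters coefficients and eigenvalues by bounded factors.

We have $\sum_{b\ge1}v_b=\sum_{b\ge1}\pi_bt_b$ with $\pi_b=\sum_{i=0}^{s-b}(3/4)^i\ge1$, and $t_b=(U_b^+-U_b^-)/(2\theta)$. So the relevant predictors are the $d_0$ variables $U_b^\pm$, and $\beta_{\min}\asymp\alpha/\theta$. This gives
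$$n\lambda^2\beta_{\min}^2\asymp\lambda^2q^2s\log N\gtrsim d_0\log\Lambda .$$

To check (C2), take $V=\sum a_b^\pm U_b^\pm+\sum a_{gl}D_{gl}$. Put $\tau_b=\theta(a_b^+-a_b^-)$ and $a_{g\cdot}=\sum_la_{gl}$. Then
$$V=\sum_{b\ge0}(a_b^++a_b^-)u_b+\tau_0w+\sum_{g,l}\frac{a_{gl}}4Z_{gl}+\sum_g\Big(a_{g\cdot}+\frac{\tau_0}{\sqrt p}\Big)W_g+\sum_{b\ge1}\Big(\tau_b+2\theta\sum_{g\in I_b}a_{g\cdot}\Big)t_b .$$
The covariance matrix of $t_1,\dots,t_s$ has eigenvalues in $[1/16,49/16]$, and $2\theta\sqrt q=1/5$. Hence, with absolute constants,
$$\|V\|^2\asymp\sum(a_b^++a_b^-)^2+\sum\tau_b^2+\sum a_{gl}^2+\sum a_{g\cdot}^2 .$$
The spectrum thus lies between absolute multiples of $\theta^2$ and $N$. It is contained in $[\lambda,\Lambda]$ if $\lambda_0$ is small and $\Lambda_0$ is large.

*Step 2* (The first $p+2s$ steps). Define a *scheduled path* that treats the blocks $b=1,\dots,s$ in turn. In block $b$ it makes $q$ steps, each adding the best-scoring decoy among the clusters of $I_b$ not yet visited. It then adds $U_b^+$ and $U_b^-$. Let $l_g$ be the label chosen in cluster $g$, and let $S^*$ be the final model. This path uses only $y$ and the columns in $\mathcal A$. We show that FR follows it.

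Consider the spaces spanned by $\varepsilon$, $w$, all $u_b,v_b,W_g$, any $p+1$ of the $Z_{gl}$, and any one noise predictor. They have dimension $O(p)$, and there are at most $(pN)^{p+1}d$ of them. Since $\log d\le4p\log\Lambda$, (F1) shows that they are all $\delta$-faithful on an event $\Omega$ with $P(\Omega)\to1$.

On $\Omega$, (A.1) and (A.2) show that each score along the scheduled path is within $O(\delta)$ of its population value $|\langle X_j,Y_S\rangle|/\|(X_j)_S\|$. Deleting $\alpha t_0$ from $Y$ changes that value by $O(\delta)$. By (C.1), it suffices to compare the population scores without this term, in units of $\theta\Gamma$.

Suppose the blocks before $b$ are finished, and put $F_g=W_g+Z_{gl_g}/4$. The finished blocks span their own variables $u_h$, $v_h$, and $F_g$. The population residual is $\varepsilon+\Gamma(\tilde v+\sum_{h>b}v_h)$, where
$$\tilde v=\omega\Big(v_b-\frac{32\theta}{17}\sum_{g\in I_b\text{ visited}}F_g-\iota\theta u_b\Big),\qquad\omega^{-1}=1+\frac{64}{17}\theta^2k+\iota^2\theta^2 .$$
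Here $k$ is the number of visited clusters in $I_b$. Also $\iota=\pm1$ if exactly $U_b^\pm$ has been selected, and $\iota=0$ if neither has. Indeed, $\tilde v$ is orthogonal to the selected predictors, and $v_b-\tilde v$ lies in their span. Note that $0.95\le\omega\le1$.

The table lists absolute covariances with this residual and the resulting scores, both in units of $\theta\Gamma$.

| Candidate | Covariance | Residual norm | Score |
|---|---|---|---|
| Decoy in an unvisited cluster of $I_b$ | $2\omega$ | $\le1.05$ | $\ge1.8$ |
| $U_b^\pm$, neither selected | $\omega$ | in $[1,1.005]$ | in $[0.94,1]$ |
| The remaining one of $U_b^\pm$ | $2\omega$ | $\le2\theta$ | $\ge9$ |
| Decoy in a visited cluster of $I_b$ | $2\omega/17$ | $\ge1/4$ | $\le0.5$ |
| Predictor of a later block | $\le2(1-3\omega/4)$ | $\ge1$ | $\le0.6$ |
| $U_0^\pm$ | $\le2\theta q/\sqrt p$ | $\ge1$ | $\le0.2$ |
| Decoy of an earlier block, or noise | $0$ | $\ge1/4$ | $0$ |

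So on $\Omega$, FR follows the scheduled path up to the order within each pair $U_b^\pm$. In particular $S^{(p+2s)}=S^*$.

*Step 3* (The selection bias). Put $z_{gl}=\sqrt n\,GZ_{gl}\sim N(0,I_n)$. We prove that
$$B:=\sum_g\langle z_{gl_g},G\varepsilon\rangle=B_0+o_P(q\sqrt{sL}).\tag{C.2}$$
Let $\mathcal G_b$ be generated by the samples of $\varepsilon$, $w$, all $u_h,v_h,W_g$, and the $Z_{gl}$ of the blocks before $b$. Let $r_b$ be the unit residual $r(S)$ at the start of block $b$.

Put $Y_b^+=\varepsilon+\Gamma\sum_{h>b}v_h$, which has norm $1/\chi_b$. For every model $S$ met in block $b$, we have $Q_Sy=Q_SG(Y_b^++\Gamma v_b+\alpha t_0)$, and $Y_b^+$ is orthogonal to the predictors in $S$. Hence, on $\Omega$,
$$\|r(S)-\chi_bGY_b^+\|=O(\Gamma).\tag{C.3}$$

Let $\mathbb L_b$ be spanned by $Y$, the predictors selected before block $b$, and the cluster centers $W_g+2\theta t_b$ for $g\in I_b$. The variable $\varepsilon-\chi_b^2Y_b^+$ is orthogonal to $\mathbb L_b$ and has norm at most $\sqrt s\,\Gamma$. Let $\phi_b$ be the component of $G(\varepsilon-\chi_b^2Y_b^+)$ orthogonal to $G\mathbb L_b$, and define $\psi_b$ by
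$$G\varepsilon=\chi_br_b+\phi_b+\psi_b .$$
All three terms are $\mathcal G_b$-measurable. On $\Omega$, (A.2) and (C.3) give $\|\phi_b\|\le2\sqrt s\,\Gamma$ and $\|\psi_b\|=O(\Gamma)$. We treat their contributions to $B$ separately, noting that $p\Gamma\sqrt L=o(q\sqrt{sL})$ by (C.1).

(i) *The term $\psi_b$.* With probability tending to one, $|\langle z_{gl},\psi_b\rangle|\le2\sqrt L\|\psi_b\|$ for all $b$, $g\in I_b$, and $l$. The total contribution is $O_P(p\Gamma\sqrt L)$.

(ii) *The term $\phi_b$.* Reflect all $z_{gl}$ with $g\in I_b$ in the hyperplane orthogonal to $\phi_b$. This preserves their law given $\mathcal G_b$. The reflection fixes $y$, the earlier selected columns, and the cluster centers. It therefore preserves every score used in block $b$, and hence the labels. It changes the sign of $\Phi_b=\sum_{g\in I_b}\langle z_{gl_g},\phi_b\rangle$.

Thus the variables $\Phi_b1\{\|\phi_b\|\le2\sqrt s\,\Gamma\}$ are martingale differences. Bounding each summand by its maximum over $l$ shows that their second moments are $O(q^2s\Gamma^2L)$. The total contribution is $O_P(p\Gamma\sqrt L)$.

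(iii) *The term $\chi_br_b$.* The variables $M_g=\max_l\langle z_{gl},r_b\rangle$, $g\in I_b$, are conditionally independent given $\mathcal G_b$, with a fixed law. Hence $M_1,\dots,M_p$ are independent, with mean $\bar m$ and variance at most 1. It follows that
$$\sum_b\chi_b\sum_{g\in I_b}M_g=B_0+O_P(\sqrt p).$$
It remains to show that, uniformly in $b$ and $g\in I_b$,
$$0\le M_g-\langle z_{gl_g},r_b\rangle=O_P(\Gamma\sqrt L).\tag{C.4}$$

Let $S$ be the model just before cluster $g$ is visited, and put $r=r(S)$ and $x_l=GD_{gl}$. The model $S$ also lies on the scheduled path computed without cluster $g$, and that path is independent of $(z_{gl})_{l\le N}$. Apply Gaussian concentration along each such path, with a union bound over the at most $pqN\le nN$ choices of cluster, step, and label. With probability tending to one,
$$|\langle z_{gl},r-r_b\rangle|\le2\sqrt L\,\|r-r_b\|,\qquad\big|\|Q_Sx_l\|-\|Q_Sx_{l'}\|\big|=O(\sqrt{L/n})$$
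for all $g,l,l'$. The second bound holds because the norms $\|Q_Sx_l\|$ have a common conditional mean and are $n^{-1/2}$-Lipschitz in $z_{gl}$.

On $\Omega$, (C.3) gives $\|r-r_b\|=O(\Gamma)$, and Step 2 gives $0<\langle x_l,r\rangle=O(\Gamma)$ and $\|Q_Sx_l\|\ge1/2$. Since $l_g$ maximizes $\langle x_l,r\rangle/\|Q_Sx_l\|$, for every $l$ we obtain
$$\langle x_{l_g}-x_l,r\rangle\ge-O(\Gamma\sqrt{L/n}).$$
As $x_{l_g}-x_l=(z_{gl_g}-z_{gl})/(4\sqrt n)$, this proves (C.4), and hence (C.2).

*Step 4* (The bias cancels the signal). Given $S^*$, the population residuals of $W_g$, $t_0$, and $Y$ are
$$\tilde W_g=(W_g-4Z_{gl_g})/17,\qquad\tilde t=w+p^{-1/2}\sum_g\tilde W_g,\qquad\alpha\tilde t+\varepsilon .$$
Here $\|\tilde W_g\|^2=1/17$ and $\|\tilde t\|^2=18/17$. For $j\in\mathcal A\setminus S^*$, let $\tilde X_j$ be the population residual of $X_j$. On $\Omega$, (A.1) and (A.2) give
$$\langle x_j,Q_{S^*}y\rangle=\alpha\langle\tilde X_j,\tilde t\rangle+\langle G\tilde X_j,G\varepsilon\rangle+O(\delta^2).\tag{C.5}$$

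For an unselected decoy, $\tilde X_j=\tilde W_g+Z_{gl}/4$. The first term of (C.5) is $\alpha/(17\sqrt p)=O(\sqrt{L/n})$. With probability tending to one, all $|\langle GW_g,G\varepsilon\rangle|$ and $|\langle GZ_{gl},G\varepsilon\rangle|$ are at most $3\sqrt{L/n}$. So the second term is also $O(\sqrt{L/n})$, uniformly in $j$.

For $U_0^\pm$, we have $\tilde X_j=u_0\pm\theta\tilde t$. The first two terms of (C.5) add up to
$$\pm\frac\theta{17}\Big(18\alpha-\frac{4B}{\sqrt{np}}\Big)+O_P(n^{-1/2})=\pm\frac{4\theta(B_0-B)}{17\sqrt{np}}+O_P(n^{-1/2}).$$
By (C.2) and $\theta q\sqrt{s/p}=1/10$, this is $o_P(\sqrt{L/n})$.

On $\Omega$ we also have $\|Q_{S^*}y\|\to1$ and $\|Q_{S^*}x_j\|\ge1/5$. Using (C.1), we conclude that for an absolute constant $C_3$,
$$\max_{j\in\mathcal A\setminus S^*}nc_j(S^*)^2\le C_3L+o_P(\log d).$$
Both $L$ and $\log(n^2|\mathcal A|)$ are at most $\{\epsilon+o(1)\}\log d$. For small $\epsilon$, Lemma 3 therefore applies with $\eta=1/2$. With probability tending to one, neither $U_0^+$ nor $U_0^-$ belongs to $S^{(n-1)}$. ∎

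## APPENDIX D: PROOFS OF COROLLARY 1 AND THEOREM 3

*Proof of Corollary 1.* If $\Xi<1$, then (C4) holds for large $n$. So does (C3), because $\xi+\xi_0+\xi_\lambda\le\xi+2\xi_{\min}+\xi_\lambda<1$. Theorem 1 applies.

Suppose $\Xi>1$. Lowering the exponents only strengthens (3.1), so we may assume that $\Xi=1$ and $\xi_0<2\xi_{\min}$. To arrange this, first divide all five exponents by $\Xi$. Then shrink the four other than $\xi_{\min}$ by a common factor close to one, and raise $\xi_{\min}$ to compensate.

Take $d=\lceil\exp(n^\xi)\rceil$ and $\lambda=\lambda_0n^{-\xi_\lambda}$. If $\xi\ge\xi_0+\xi_\Lambda$, then $\log d=o(n\lambda)$, and Theorem 2(a) gives a failing sequence with $\beta_{\min}/\sigma\asymp n^{-\xi_{\min}}$.

Otherwise take $d_0=4\lceil n^{\xi_0}\rceil$ and $\Lambda=\max\{\Lambda_0,\exp(n^{\xi_\Lambda})\}$. Since $2\xi_0+2\xi_\lambda+\xi_\Lambda<\Xi=1$, Theorem 2(b) applies. It gives a failing sequence with $\beta_{\min}/\sigma\gtrsim n^{-\xi_{\min}}$. ∎

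*Proof of Theorem 3.* Work on the event of Appendix B, and put $\ell=\log n+2\log d\le3\log d$. The strengthened (C4) gives $\sqrt\ell\le(1-5t)z$. By (F2) and (C3), $\|\bar\varepsilon\|\le(1+t)\sigma$ outside a further event of probability at most $d^{-1}$.

If $T\not\subset S^{(k)}$, then $k<m$, and (B.4) gives
$$\|Q_ky\|\le\sqrt{R_k}+\|\bar\varepsilon\|\le g_k\Big\{\sqrt m+\frac{(1+t)\sqrt n}{(1-t)z}\Big\}.$$
By (C3), $\sqrt{m\ell/n}<t$. Also $(1+t)(1-5t)/(1-t)\le1-3t$. Together with (B.7), these yield
$$\sqrt{\ell/n}\,\|Q_ky\|<(1-2t)g_k\le|\langle q_k,y\rangle| .$$
Hence
$$\log\frac{\mathrm{RSS}(S^{(k)})}{\mathrm{RSS}(S^{(k+1)})}\ge\frac{\langle q_k,y\rangle^2}{\|Q_ky\|^2}>\frac{\ell}{n},$$
so BIC decreases at this step. ∎

## REFERENCES

Ball, K. (1997), "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge: Cambridge University Press, pp. 1–58.

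Barron, A., Birgé, L., and Massart, P. (1999), "Risk Bounds for Model Selection via Penalization," *Probability Theory and Related Fields*, 113, 301–413.

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

Dasgupta, S., and Gupta, A. (2003), "An Elementary Proof of a Theorem of Johnson and Lindenstrauss," *Random Structures and Algorithms*, 22, 60–65.

DeVore, R. A., and Temlyakov, V. N. (1996), "Some Remarks on Greedy Algorithms," *Advances in Computational Mathematics*, 5, 173–187.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society, Ser. B*, 70, 849–911.

Fletcher, A. K., and Rangan, S. (2012), "Orthogonal Matching Pursuit: A Brownian Motion Analysis," *IEEE Transactions on Signal Processing*, 60, 1010–1021.

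Gao, M., and Aragam, B. (2025), "Optimality and Computational Barriers in Variable Selection Under Dependence," arXiv:2510.03990.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors," *Electronic Communications in Probability*, 17, no. 52.

Ing, C.-K. (2020), "Model Selection for High-Dimensional Linear Regression With Dependent Observations," *The Annals of Statistics*, 48, 1959–1980.

Ing, C.-K., and Lai, T. L. (2011), "A Stepwise Regression Method and Consistent Model Selection for High-Dimensional Sparse Linear Models," *Statistica Sinica*, 21, 1473–1513.

Joseph, A. (2013), "Variable Selection in High-Dimension With Random Designs and Orthogonal Matching Pursuit," *Journal of Machine Learning Research*, 14, 1771–1800.

Kozbur, D. (2020), "Analysis of Testing-Based Forward Model Selection," *Econometrica*, 88, 2147–2173.

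Somani, R., Gupta, C., Jain, P., and Netrapalli, P. (2018), "Support Recovery for Orthogonal Matching Pursuit: Upper and Lower Bounds," in *Advances in Neural Information Processing Systems*, Vol. 31.

Tropp, J. A., and Gilbert, A. C. (2007), "Signal Recovery From Random Measurements via Orthogonal Matching Pursuit," *IEEE Transactions on Information Theory*, 53, 4655–4666.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wainwright, M. J. (2009), "Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting," *IEEE Transactions on Information Theory*, 55, 5728–5741.

Wang, H. (2009), "Forward Regression for Ultra-High Dimensional Variable Screening," *Journal of the American Statistical Association*, 104, 1512–1524.

Zhang, T. (2009), "On the Consistency of Feature Selection Using Greedy Least Squares Regression," *Journal of Machine Learning Research*, 10, 555–568.

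——— (2011), "Sparse Recovery With Orthogonal Matching Pursuit Under RIP," *IEEE Transactions on Information Theory*, 57, 6215–6221.
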